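# Convexity and the Decidability of Coherent Program Verification Modulo Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the verification of coherent programs whose data domain obeys first-order axioms and which may also use uninterpreted symbols. Mathur, Madhusudan and Viswanathan proved this problem PSPACE-complete for combinations of seven particular axioms. We replace their list by general criteria, with coherence required on feasible prefixes only. For every stably infinite set of axioms, convexity in the sense of Nelson and Oppen is necessary for decidability. It is also sufficient for disjoint unions of stably infinite axiom sets whose finite partial models can be recognized locally or in monadic second-order logic. In the local case, which includes the earlier list, the problem is then PSPACE-complete for bounded arities. For stably infinite relational axioms we give a necessary and sufficient condition with no further hypothesis. Finally, we classify all sets of identities for one associative and commutative function: verification is decidable exactly when some identity equates a product of at most three distinct variables with a word that is not a rearrangement of it.

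## 1 Introduction

A safety proof for a program with loops usually rests on an inductive invariant, and over an infinite data domain there is in general no way to find one automatically. Classes of programs that escape this obstacle are rare. One is the class of *coherent* programs over uninterpreted functions and relations [2].

Correctness often depends on properties of the data, such as a comparison being an order. Mathur, Madhusudan and Viswanathan [1] therefore asked which axioms can be imposed without losing decidability. Their main theorem gives PSPACE-completeness for combinations of reflexivity, irreflexivity, symmetry, transitivity, strict total orders, commutativity and idempotence. They also prove undecidability for general EPR axioms and for associativity. Their proofs treat the axioms individually. They exclude antisymmetry, and they handle total orders only after rewriting the negative tests of the program.

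*This paper identifies properties of the axioms that govern decidability.*

**Coherence modulo theories.** Informally, an execution is coherent if a value that has been overwritten is never again shown equal to anything new. The definition refers only to equalities that are *entailed*. Axioms can also entail a disjunction of equalities without entailing any one of them, and coherence does not see such a disjunction. Axioms for which this never happens are called *convex*.

### Main Contributions

Programs may use uninterpreted symbols alongside the axiomatized ones. Our general results concern *stably infinite* axioms, for which every satisfiable finite set of ground literals has an infinite model.

We first show that verification is undecidable for **every** stably infinite set of axioms that is not convex (Theorem 2). Declaring one function to be Boolean-valued is enough. So is adding the maximum function to a total order.

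Next we consider relations. For stably infinite relational axioms, verification is decidable if and only if the axioms are convex and monadic second-order (MSO) satisfiability is decidable over their finite partial models of bounded pathwidth (Theorem 3). For finite sets of universal relational axioms with strong amalgamation, convexity alone settles the matter (Theorem 4).

We then turn to functions, and classify all sets of identities for one associative and commutative operation (Theorem 5). Associativity and commutativity alone give an undecidable problem, although single executions can be checked. The threshold is sharp. Verification is decidable if all products of three elements are declared equal, and undecidable if only products of four are.

Our main theorem (Theorem 6) covers disjoint unions of stably infinite axiom sets that are *local* or *definable* (Section 4.4). Verification is decidable exactly when all components are convex. It is PSPACE-complete if they are also local and arities are bounded. This contains the main theorem of [1]. At the same complexity it adds non-strict partial orders, total orders without rewriting, injective functions, involutions, and all finite sets of identities of depth one that have a nontrivial model.

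We treat verification only. Coherence is a promise on the input, and we do not extend the results of [1] on recognizing coherent programs.

## 2 Illustrative Example

The following program searches a list using only comparisons.

```
assume(T ≠ F); found := F;
while (x ≠ NIL) {
  c := key(x);
  if (c ≤ k) then if (k ≤ c) then { found := T; r := c };
  x := next(x)
}
@post: found = T ⇒ r = k
```

It is correct when $\le$ is a partial order, because antisymmetry yields the equality $c=k$, which the program never tests. Such implicit equalities are the reason antisymmetry is left out of [1]. Here the equality arises while both values are still stored, and the program is coherent. Theorem 6 applies to it.

Now let the order be total, add the function $\max$, and consider

```
m := max(p, q);  t := e(m);  assume(t = x);  b := e(p)
```

In models with $m=p$, the variable $b$ equals $x$. This equality is not entailed, since $m=q$ is also possible. A coherent program may therefore compute $f(b)$ even if it has computed and forgotten $f(x)$. It can do the same on a second set of variables, with $q$ in place of $p$. In every model one of the two copies revisits forgotten values, although neither provably does. This is the source of Theorem 2.

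## 3 Preliminaries

### 3.1 Programs and Executions

We use the while-programs of [1] over a finite set $V$ of variables. Constants are nullary functions, and relations have positive arity. An *execution* is a word over the letters

$$x:=y,\qquad x:=f(\mathbf z),\qquad \mathbf{assume}(c),$$

where $c$ is $x=y$, $x\ne y$, $R(\mathbf z)$ or $\neg R(\mathbf z)$. The executions of a program are accepted by a finite automaton of polynomial size. Our algorithms use only this automaton.

Each variable $x$ initially *holds* a fresh constant $\hat x$, and assignments build terms in the evident way. We write $\mathrm{Terms}(\rho)$ for the set of terms held at some time during $\rho$, and $\kappa(\rho)$ for the set of ground literals that $\rho$ assumes.

### 3.2 Feasibility Modulo Axioms

An *axiom set* $\mathcal A$ is a consistent set of first-order sentences over a finite signature $\Sigma_{\mathcal A}$. All other symbols are *uninterpreted*. An execution $\rho$ is *feasible* if $\mathcal A\cup\kappa(\rho)$ has a model. We write $t\cong_\rho t'$ if $\mathcal A\cup\kappa(\rho)\models t=t'$.

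Let $\Gamma$ range over finite sets of ground literals over $\Sigma_{\mathcal A}$ and fresh constants. Following [6]:

- $\mathcal A$ is *stably infinite* if $\mathcal A\cup\Gamma$ has an infinite model whenever it has a model.
- $\mathcal A$ is *convex* if, whenever $\mathcal A\cup\Gamma$ entails a nonempty disjunction of ground equations, it entails one of them.

Universal Horn axioms, including identities, are convex: a direct product of models that each falsify one of the equations falsifies them all. A set of identities is stably infinite if some model $S$ with at least two elements has a one-element subalgebra, since every model $M$ then embeds in $M\times S^{\mathbb N}$.

### 3.3 Diagrams

A *diagram* is a finite set of *nodes* together with literals $R(\mathbf u)$, $\neg R(\mathbf u)$ and $f(\mathbf u)=v$ over them. A *solution* is a map from the nodes to a model of $\mathcal A$ that satisfies the literals. A diagram is *realizable* if it has an injective solution. Its *$\Sigma$-part* keeps all nodes but only the literals over $\Sigma$.

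A *path decomposition* is a sequence of sets of nodes, called *bags*, such that each node occurs in a nonempty interval of bags and the nodes of each literal share a bag.

With no axioms, a diagram is realizable exactly when it has no *clash*. A clash is a pair $R(\mathbf u),\neg R(\mathbf u)$, or a pair $f(\mathbf u)=v$, $f(\mathbf u)=v'$ with $v\neq v'$.

A *disjoint union* is a union of finitely many axiom sets, its *components*, over pairwise disjoint signatures. We regard each uninterpreted symbol as a further component with no axioms. Such a component is convex and stably infinite. The next lemma is the Nelson–Oppen argument [6].

**Lemma 1.** *Let $\mathcal A$ be a disjoint union of stably infinite sets $\mathcal A_i$.*

1. *A diagram is realizable if and only if each $\Sigma_{\mathcal A_i}$-part is realizable modulo $\mathcal A_i$. It is then realizable in an infinite model.*
2. *$\mathcal A$ is stably infinite.*
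3. *If all $\mathcal A_i$ are convex and $\rho$ is feasible, then $\mathcal A\cup\kappa(\rho)$ has a model in which $t,t'\in\mathrm{Terms}(\rho)$ are equal only if $t\cong_\rho t'$.*

*Proof.* (1) By stable infiniteness and the Löwenheim–Skolem theorem, each realizable part has an injective solution in a countably infinite model. Identify the universes of these models by bijections that respect the nodes. The other direction is trivial.

(2) Given a model of $\mathcal A\cup\Gamma$, apply (1) to the diagram that it induces on the values of the subterms of $\Gamma$.

(3) Take the $\cong_\rho$-classes of $\mathrm{Terms}(\rho)$ as nodes. Include the literal $f([t_1],\dots,[t_r])=[f(t_1,\dots,t_r)]$ for each computed application, and the relational literals of $\kappa(\rho)$. Every model of $\mathcal A\cup\kappa(\rho)$ gives a solution, and any two nodes are separated by some such solution. By convexity each part has an injective solution, so by (1) the whole diagram has one.

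Interpret each $\hat x$ as its node. Every computed term then evaluates to its own class. The assumed disequalities hold because, $\rho$ being feasible, their two sides lie in different classes. ∎

## 4 Coherence Modulo Axioms

### 4.1 Coherence

A term $t\in\mathrm{Terms}(\sigma)$ is *dropped* after $\sigma$ if no variable then holds a term $t'\cong_\sigma t$.

**Definition 1.** An execution is *coherent modulo $\mathcal A$* if the following hold for each feasible prefix $\pi=\sigma a$ and each term $t$ dropped after $\sigma$.

- **Memoizing.** If $a$ is $x:=f(\mathbf z)$ and computes $t'$, then $t\not\cong_\sigma t'$.
- **Early assumes.** If $a$ is an assume, $t'\in\mathrm{Terms}(\sigma)$ and $t\cong_\pi t'$, then $t\cong_\sigma t'$.

As in [1,2], the postcondition is folded into the program. The input to the problem $\mathrm{Ver}(\mathcal A)$ is a program $s$ and a quantifier-free postcondition $\varphi$ such that all executions of $s;\mathbf{assume}(\neg\varphi)$ are coherent. The question is whether all these executions are infeasible.

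**Remark.** Definition 1 is that of [1] with the word "feasible" added, as is done in [3] for the case without axioms. An infeasible prefix entails every equation. Without the proviso, no coherent execution could become infeasible after dropping a term, and this would exclude the running example of [1].

The proviso only admits more programs, so our upper bounds also hold without it. Theorems 2 and 5 need it only for the final test of the postcondition. The necessity of the MSO condition in Theorem 3 uses it throughout.

### 4.2 Traces

We annotate an execution with a guess of which values coincide. The annotation consists of a partition of $V$ and, for each letter $x:=f(\mathbf z)$, a tag that is either $\mathsf{new}$ or a variable $y$.

The annotation determines maps $\nu_0,\dots,\nu_n$ from $V$ to nodes. The map $\nu_0$ sends each variable to its block. The $i$-th letter changes only the variable that it assigns:

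- The letter $x:=y$, or an application tagged $y$, sets $\nu_i(x)=\nu_{i-1}(y)$.
- An application tagged $\mathsf{new}$ sets $\nu_i(x)$ to a node not used before.

An annotated execution $\tau$ is a *trace* if its equality and disequality assumes are true under these maps. Its diagram $D(\tau)$ has the literal $f(\nu_{i-1}(\mathbf z))=\nu_i(x)$ for each application, and the corresponding literal for each relational assume. The bags

$$B_0=\nu_0(V),\qquad B_i=\nu_{i-1}(V)\cup\nu_i(V)$$

form a path decomposition, and each has at most $|V|+1$ nodes.

**Theorem 1.** *Let $\mathcal A$ be a disjoint union of convex, stably infinite sets. A coherent execution is feasible if and only if it has a trace whose diagram is realizable.*

*Proof.* An injective solution of $D(\tau)$ makes every assume true, so the execution is feasible.

Conversely, let $\rho$ be feasible and coherent. Suppose $t$ is dropped after a prefix $\sigma$, and let $C$ be its $\cong_\sigma$-class in $\mathrm{Terms}(\sigma)$. We claim that after every longer prefix the class of $t$ is still $C$ and no variable holds a member of $C$. This follows by induction. A letter $x:=y$ makes no new term held. An application yields a term outside the class, by memoizing. An assume does not enlarge the class, by early assumes.

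Run $\rho$ in the model of Lemma 1(3). If a value ceases to be stored in any variable, the term that carried it is dropped. All computed terms with that value lie in its final class, so by the claim the value is never stored again.

Partition $V$ according to the initial values. Tag each application by a variable that already stores its result if there is one, and by $\mathsf{new}$ otherwise. This is a trace. As no value returns, distinct nodes have distinct values, which gives an injective solution. ∎

### 4.3 Convexity Is Necessary

**Theorem 2.** *If $\mathcal A$ is stably infinite and not convex, then $\mathrm{Ver}(\mathcal A)$ is undecidable. This holds even if the uninterpreted symbols are unary, every execution of $s$ is feasible, and the postcondition is a single equation.*

The proof (Appendix A) runs one copy of a counter machine for each disjunct of an entailed disjunction, in the manner of Section 2. The theorem applies, for example, to the axiom $\forall x.\,h(x)=0\vee h(x)=1$ and to total orders with $\max$.

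### 4.4 Local and Definable Axioms

A path decomposition of a $\Sigma_{\mathcal A}$-diagram is *saturated* if the diagram contains $R(\mathbf u)$ or $\neg R(\mathbf u)$ for every relation $R\in\Sigma_{\mathcal A}$ and every tuple $\mathbf u$ within a bag. Nothing is required of functions.

**Definition 2.** $\mathcal A$ is *local* if there is a $d$ with the following property: a $\Sigma_{\mathcal A}$-diagram with a saturated path decomposition is realizable whenever all its induced subdiagrams with at most $d$ nodes are.

$\mathcal A$ is *definable* if some MSO sentence defines its realizable $\Sigma_{\mathcal A}$-diagrams. Here a diagram is viewed as a structure with one relation for each $R$, each $\neg R$, and the graph of each $f$.

An uninterpreted symbol of arity $r$ is local, since a clash involves at most $r+2$ nodes. Theorem 6 will turn either property into an algorithm.

## 5 Axioms over Relations

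The proofs for this section are in Appendix B.

### 5.1 Arbitrary Relational Axioms

Let $\mathrm{Sat}(\mathcal A)$ be the following problem. The input is a number $k$ and an MSO sentence about diagrams over $\Sigma_{\mathcal A}$ and uninterpreted relation symbols. The question is whether the sentence holds in some nonempty realizable diagram that has a path decomposition with bags of size at most $k$.

**Theorem 3.** *Let $\mathcal A$ be stably infinite, with only relation symbols. Then $\mathrm{Ver}(\mathcal A)$ is decidable if and only if $\mathcal A$ is convex and $\mathrm{Sat}(\mathcal A)$ is decidable.*

### 5.2 EPR Axioms with Amalgamation

A set of universal relational axioms has *strong amalgamation* if the following holds. Whenever two finite models agree on the possibly empty intersection of their universes, some model on the union has both as induced substructures.

**Theorem 4.** *A finite set $\mathcal A$ of universal relational axioms with strong amalgamation is stably infinite and local. If it is convex, then $\mathrm{Ver}(\mathcal A)$ is decidable, and PSPACE-complete for bounded arities. Otherwise $\mathrm{Ver}(\mathcal A)$ is undecidable.*

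Both cases occur. Triangle-free graphs are given by Horn axioms, whereas the axiom $R(x,y,z)\Rightarrow x=y\vee x=z$ is not convex. In both, the union of two models is an amalgam.

### 5.3 Partial and Total Orders

**Lemma 2.** *Each of the following is convex and has strong amalgamation: any consistent selection of reflexivity, irreflexivity, symmetry, antisymmetry and transitivity for one binary relation; strict total orders; non-strict total orders.*

## 6 Axioms over Functions

The proofs of Theorem 5 and Lemma 3 are in Appendix C.

### 6.1 Associativity with Commutativity

The undecidability of associativity in [1] comes from the word problem for semigroups. For commutative semigroups the word problem is decidable [18], so that argument does not apply.

Call an identity in one binary symbol *short* if one side is a product of one, two or three distinct variables and the other side is not a rearrangement of it.

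**Theorem 5.** *Let $\mathcal E$ be a set of identities in one binary symbol that contains associativity and commutativity. Then $\mathrm{Ver}(\mathcal E)$ is decidable if and only if $\mathcal E$ contains a short identity. If $\mathcal E$ contains one and has a model with at least two elements, then it is convex, stably infinite and definable.*

Thus semilattices ($x=xx$) and exclusive or ($x=xyy$) give decidable problems. Commutative semigroups do not, even under the identity $x_1x_2x_3x_4=y_1y_2y_3y_4$. In particular, convexity by itself is not sufficient.

### 6.2 Commutativity, Idempotence and Related Axioms

An identity has *depth one* if each side is a variable or a function symbol applied to variables. Examples are $f(x,y)=f(y,x)$, $f(x,x)=x$ and $f(x,y)=g(y,x)$.

**Lemma 3.** *Each of the following is convex, stably infinite and local:*

1. *any finite set of identities of depth one that has a model with at least two elements;*
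2. *for a unary $f$, any one of $f(f(x))=f(x)$, $f(f(x))=x$, and injectivity.*

### 6.3 Identities of Finite Algebras

**Lemma 4.** *Let $\mathcal A$ be a set of identities in a signature without relations. Suppose there are finitely many finite models such that homomorphisms into them separate the elements of every model. Then $\mathcal A$ is definable.*

*Proof.* Models are closed under products. Hence a diagram is realizable exactly when every two nodes are separated by a solution in one of the finite models. A map into a fixed finite set is described by a tuple of set variables. ∎

Distributive lattices are an example, by means of the two-element lattice. They are convex and stably infinite by Section 3.2.

## 7 Combining Axioms

**Theorem 6.** *Let $\mathcal A$ be a disjoint union of stably infinite axiom sets, each of which is local or definable.*

1. *$\mathrm{Ver}(\mathcal A)$ is decidable if and only if every component is convex.*
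2. *If all components are convex and local, and the arities of uninterpreted symbols are bounded by a constant, then $\mathrm{Ver}(\mathcal A)$ is PSPACE-complete. This remains true when $\mathcal A$ is part of the input and its components are renamed copies of sets from a fixed finite list.*

The proof (Appendix D) uses nothing from Sections 5 and 6. The algorithm guesses a trace, and each component checks its own part of the diagram. No congruence closure is computed, so implicit equalities need no special treatment.

By Theorem 4 and Lemmas 2 and 3, part 2 applies to every disjoint union of the axiom sets in those two lemmas. This includes the combination theorem of [1, Section 7], whose automata also need bounded arities for their stated size.

## 8 Related Work

Coherence was introduced in [2] and extended to axioms in [1], which is the closest work. Both papers point out its connection with bounded pathwidth, and Theorem 1 develops that observation. Hari Govind, Shoham and Gurfinkel [3] showed that the automaton of [2] is correct only for unary functions, and reproved decidability without axioms. Our proofs do not rely on that automaton. Coherence without axioms has since been carried over to regular sets of formulae [4] and to sets generated by higher-order schemes [5].

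Convexity and stable infiniteness come from the combination of decision procedures [6]. There convexity affects complexity, and Bodirsky and Greiner [8] study when it is necessary for polynomial time. Here it affects decidability. Bojańczyk, Segoufin and Toruńczyk [7] use amalgamation to verify register systems over databases, and the gluing argument in Theorem 4 follows their idea. The passage between MSO and automata is due to Büchi [9] and, for decompositions of graphs, to Courcelle [10].

Lemma 3 completes partial algebras in the tradition of Evans [14] and of local theory extensions [15], although our notion of locality is different. The proof of Theorem 5 uses three known devices: two-head automata for Post's problem [13], a standard manipulation of semigroup identities (compare [16]), and semicharacters [17].

## 9 Conclusions

For stably infinite axioms, coherent verification can be decidable only if the axioms are convex. For local or definable axioms nothing more is needed, and for local axioms and bounded arities the cost is that of Boolean programs.

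Three questions remain open here: an analogue of Theorem 3 for arbitrary axioms with function symbols, the complexity of the decidable cases of Theorem 5, and the recognition of coherent programs in this generality.

## A Proofs from Section 4

### A.1 Constructing Coherent Programs

Let $\sim_\pi$ be the equivalence relation on $\mathrm{Terms}(\pi)$ generated by the equations assumed in $\pi$, using neither axioms nor congruence.

**Lemma 5.** *Let $\rho$ compute no application twice. Let $K$ be a set of terms each of which, once computed, is held for the rest of $\rho$. Suppose that for every feasible prefix $\pi$, each $\sim_\pi$-class disjoint from $K$ is a whole $\cong_\pi$-class of $\mathrm{Terms}(\pi)$. Then $\rho$ is coherent.*

*Proof.* Let $\pi=\sigma a$ be feasible, let $t$ be dropped after $\sigma$, and let $C$ be its $\sim_\sigma$-class. No member of $C$ is held, so $C\cap K=\varnothing$. The letter $a$ can only merge the classes of two held terms or add a singleton class. Hence $C$ is also the $\sim_\pi$-class of $t$, and therefore its $\cong_\pi$-class. Both conditions of Definition 1 follow. ∎

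**Choice.** For stably infinite axioms we may describe programs by regular expressions. Implement each choice, including whether to repeat a loop, by $k:=n(k)$ followed by a test of $B(k)$, where $k$, $n$ and $B$ are new.

By Lemma 1(2), a model that witnesses feasibility or separates two terms can be taken infinite. The terms $n^j(\hat k)$ can then receive distinct unused values, and each is tested at most once. So feasibility and the entailed equalities among the old terms are unchanged, and no new term is entailed equal to another term. Coherence is therefore preserved.

### A.2 Proof of Theorem 2

Consider words over the instructions $\mathsf{inc}$, $\mathsf{dec}$ and $\mathsf{zero}$ for two counters that start at $0$. A word is *valid* if $\mathsf{dec}$ is applied only to a positive counter and $\mathsf{zero}$ only to a counter equal to $0$. It is undecidable whether a finite automaton accepts a valid word [11].

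Take $\Gamma$ witnessing non-convexity, and shrink the entailed disjunction to a minimal one,

$$p_1=q_1\vee\dots\vee p_m=q_m.$$

Then $m\ge2$. By minimality and stable infiniteness, for each $j$ there is an infinite model $M_j$ of $\mathcal A\cup\Gamma$ in which $p_i\neq q_i$ for all $i\ne j$. In this model $p_j=q_j$.

**The program.** The fresh constants are taken to be initial values of variables. A prelude computes each subterm of $\Gamma$ and of the $p_i,q_i$ once, into a variable that is never overwritten, and assumes $\Gamma$. Two further variables $u,v$ are never assigned. Let $K$ consist of these subterms together with $\hat u,\hat v$.

There are $m$ *copies*. Copy $i$ has its own variables $P,Q,X_1,X_2,b,t$ and its own unary symbols $s,e,f,g,z$. Write $h(a)\doteq a'$ for $t:=h(a);\ \mathbf{assume}(t=a')$. For $X\in\{X_1,X_2\}$ define

$$
\begin{aligned}
\mathsf{init}&:\quad P:=p_i;\ \ Q:=q_i;\ \ z(X_1)\doteq u;\ \ z(X_2)\doteq u\\
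\mathsf{alias}(X)&:\quad P:=s(P);\ \ Q:=s(Q);\ \ e(P)\doteq X;\ \ b:=e(Q)\\
\mathsf{inc}(X)&:\quad \mathsf{alias}(X);\ \ X:=f(b);\ \ g(X)\doteq b;\ \ z(X)\doteq v\\
\mathsf{dec}(X)&:\quad \mathsf{alias}(X);\ \ z(b)\doteq v;\ \ X:=g(b)\\
\mathsf{zero}(X)&:\quad \mathsf{alias}(X);\ \ z(b)\doteq u.
\end{aligned}
$$

After the prelude, the program runs $\mathsf{init}$ in every copy. It then follows a word $w$ accepted by the automaton, running each instruction in every copy. The postcondition is $u=v$.

**An invalid word entails $u=v$.** In any model of the execution, $p_i=q_i$ for some $i$. In copy $i$, the variables $P$ and $Q$ then have equal values from $\mathsf{init}$ on, so $\mathsf{alias}(X)$ gives $b$ the value of $X$.

By induction along the longest valid prefix of $w$, if a counter has value $n$, then its variable $X$ has the value $f^n(\hat X)$, and

$$g(f^l(\hat X))=f^{l-1}(\hat X),\qquad z(f^l(\hat X))=v\qquad(1\le l\le n).$$

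Also $z(\hat X)=u$. The first invalid instruction assumes either $z(\hat X)=v$, or $z(f^n(\hat X))=u$ with $n\geq1$. Either gives $u=v$.

**Models of prefixes.** Fix a prefix $\pi$ and an index $j$. We expand $M_j$, drawing the values for different copies from disjoint infinite sets of unused elements. The constants $\hat u,\hat v$ receive unused values, equal or distinct as specified below. The initial values overwritten by the prelude each receive a value of their own.

Consider first a copy $i\neq j$. Its terms are the initial values of its variables and the applications of its symbols. Give each $\sim_\pi$-class of these terms a value of its own, unless the class contains $\hat u$ or $\hat v$.

We check that this defines functions. The arguments used are $s^l(p_i)$ and $s^l(q_i)$ for $l\ge0$, and the successive contents of $b$, $X_1$ and $X_2$. These are distinct terms, since the $l$-th term assigned to $b$ is $e(s^l(q_i))$. Each assume of the copy merely attaches the term just stored in $t$, which is never an argument, to an existing class. As $p_i\ne q_i$ in $M_j$, the arguments therefore have distinct values. Each symbol is applied at most once to each argument, so there is no conflict.

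For copy $j$ there are two cases.

- If $\pi$ does not contain the final $\mathbf{assume}(u\ne v)$, put $\hat u=\hat v$. Let all functions of the copy be constant with this value, and give the same value to its initial values.
- If $\pi$ contains it and $w$ is valid, put $\hat u\ne\hat v$. Take unused elements $a_1,a_2,\dots$ and an unused copy of $\mathbb N$. Let $s(p_j)=a_1$ and $s(a_l)=a_{l+1}$. Let $e(a_l)$ be the value, just before the $l$-th instruction, of the counter which that instruction addresses. Let $f$ and $g$ be successor and predecessor, let $z(0)=\hat u$ and $z(n+1)=\hat v$, and let the initial values of the copy be $0$.

In both cases all assumes hold. So every execution of the program is feasible, and the postcondition can fail exactly when $w$ is valid.

**Coherence.** The two cases cover all feasible prefixes. A $\sim_\pi$-class disjoint from $K$ either consists of an initial value overwritten by the prelude, or belongs to some copy $i$. As $m\ge2$, we may choose $j\neq i$. In the model built on $M_j$, no other computed term has the value of this class. Lemma 5 applies. ∎

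## B Proofs from Section 5

We use Büchi's theorem [9]: from an MSO sentence about finite words, one can compute a finite automaton that accepts exactly its models.

### B.1 Proof of Theorem 3

**Sufficiency.** For a trace $\tau$ of length $n$, let $D^+(\tau)$ be the $\Sigma_{\mathcal A}$-part of $D(\tau)$ with additional *position* nodes $0,\dots,n$. New relation symbols record the successor on positions, the partition at position $0$, the annotated letter at each other position, and the facts $\mathit{Val}_x(i,\nu_i(x))$. Adding $i$ and its predecessor to $B_i$ gives a path decomposition with bags of size at most $|V|+3$.

An MSO sentence can say that a diagram is $D^+(\tau)$ for a trace $\tau$ of the given program whose uninterpreted literals do not clash. It states the following.

- The positions form a successor path, labelled by an annotated execution of the program.
- Each $\mathit{Val}_x$ is a function from positions to the other nodes, and together they cover those nodes.
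- These functions evolve as the annotation prescribes, and they satisfy the equality and disequality assumes.
- The diagram has exactly the prescribed literals.
- No two positions prescribe clashing uninterpreted literals.

By Lemma 1(1), $D(\tau)$ is realizable exactly when there is no such clash and $D^+(\tau)$ is realizable. By Theorem 1, a single query to $\mathrm{Sat}(\mathcal A)$ decides verification.

**Necessity.** Convexity follows from Theorem 2. Let $(k,\psi)$ be an instance of $\mathrm{Sat}(\mathcal A)$.

Consider words whose letters are literals over $x_1,\dots,x_k$ and instructions $\mathsf{new}(x_i)$, which place a new node in $x_i$. No variable may be used before it has received a node. The nonempty words of this kind generate exactly the nonempty diagrams that have a path decomposition with bags of size at most $k$.

Identifying a node with the position that creates it interprets the diagram in the word. So the words whose diagram satisfies $\psi$ form an effectively regular language. If this language is empty, answer no. Otherwise turn it into a program with postcondition false. The program begins with $c:=o$, replaces each literal by its assume, and replaces $\mathsf{new}(x)$ by the block

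$$x:=s(c);\quad t:=p(x);\quad \mathbf{assume}(t=c);\quad \mathbf{assume}(x\neq o);\quad c:=x.$$

Put $c_j=s^j(\hat o)$. In any model of a prefix with $n$ complete blocks, $c_0,\dots,c_n$ are distinct. Indeed, if $c_i=c_j$ with $i<j$, then applying $p$ $i$ times gives $c_0=c_{j-i}$, contrary to an assume. So if a prefix is feasible, the diagram generated so far is realizable.

Conversely, realize that diagram in an infinite model, and give all remaining $\sim$-classes distinct unused values. Each of $s$ and $p$ is applied at most once to each class, so this yields a model of the prefix. The model separates all $\sim$-classes.

Hence the program is coherent by Lemma 5, with $K=\varnothing$. It has a feasible execution exactly when $(k,\psi)$ is a positive instance. ∎

### B.2 Proof of Theorem 4

The axioms are universal and relational, so a satisfiable $\mathcal A\cup\Gamma$ has a finite model. Amalgamate it repeatedly with disjoint copies of itself. The union of the resulting chain is an infinite model.

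Let $d$ bound the arities and the number of variables in each axiom. Take a diagram with a saturated decomposition whose induced subdiagrams with at most $d$ nodes are realizable. It has no clash, so its literals define a structure on each nonempty bag. Every substructure with at most $d$ elements embeds in a model, so the bag is itself a model.

Suppose some model on $B_0\cup\dots\cup B_i$ induces each of these bags. Its intersection with $B_{i+1}$ lies inside $B_i$, so it agrees with $B_{i+1}$ there, and the two can be amalgamated. The final model satisfies every literal, because every literal lies in a bag. Thus $\mathcal A$ is local. The rest follows from Theorem 6. ∎

### B.3 Proof of Lemma 2

Let $M$ and $N$ agree on their intersection. If transitivity is not required, the union of the two relations is an amalgam.

Otherwise take the transitive closure of the union. In a path between elements of $M$, a maximal stretch of edges that are not edges of $M$ lies in $N$ and has both ends in $M\cap N$. It can therefore be replaced by one edge of $M$. So the closure induces the original relation on $M$, and likewise on $N$. Reflexivity, irreflexivity and symmetry are thus preserved.

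For antisymmetry, suppose $a\in M\setminus N$ and $b\in N\setminus M$ are related in both directions. A path from $a$ to $b$ meets some $c\in M\cap N$. Then $a$ and $c$ are related in both directions in $M$, which is impossible. For total orders, take a linear extension of this amalgam.

The first five axioms are Horn, hence convex. For total orders, repeat the product argument of Section 3.2 with the lexicographic product, which preserves every literal that holds in all factors. ∎

## C Proofs from Section 6

### C.1 Theorem 5: Undecidability

Suppose $\mathcal E$ has no short identity. Then each of its identities either follows from associativity and commutativity, or has on each side a repeated variable or at least four letters.

**A model.** Take a nonempty set of *tokens*, each with colour $0$, $1$ or $2$. Let $F$ consist of a zero and all nonempty sets of tokens with distinct colours. The product of two sets is their union if they share no colour, and zero otherwise.

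This is a commutative semigroup. A word with a repeated variable or at least four letters always evaluates to zero. So $F$ and its quotients satisfy $\mathcal E$, and $\mathcal E$ is stably infinite by Section 3.2.

**Two-head automata.** Post's problem is undecidable [12]. It asks, given nonempty words $\alpha_i,\beta_i$, whether some nonempty sequence of indices has equal $\alpha$- and $\beta$-concatenations.

We use deterministic automata with two one-way heads. Each state $q$ designates a head. A step reads the letter $c$ under that head, advances that head, and enters the state $\delta(q,c)$ if this is defined. An input $w_1\cdots w_n$ is a nonempty sequence of indices followed by an end marker. The initial configuration is $(q_0,1,1)$.

As in [13], let the first head expand indices into $\alpha$-words and the second into $\beta$-words. The automaton advances the head whose expansion is shorter, choosing the first on a tie. The surplus of the longer expansion is then bounded, and is kept in the state. Once the comparison is decided, both heads run past the end. We obtain an automaton with a state $r\ne q_0$, having no transitions, that reaches $(r,n+1,n+1)$ exactly when the input is *not* a solution.

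**The program.** Represent each state by the initial value of a variable that is never assigned. Put $a_j=s^{j-1}(\hat a)$ and $b_j=s^{j-1}(\hat b)$, with $s$ uninterpreted. At the start of round $j$, a bank of variables holds $a_j$, $b_j$ and all products $qa_j$, $qb_j$.

The program fills the bank for $j=1$ and sets $u:=(q_0a_1)b_1$. In round $j$ it chooses the letter $w_j$ and computes the terms for $j+1$ in a second bank. For each $q$ such that $q'=\delta(q,w_j)$ is defined, it assumes

$$qa_j=q'a_{j+1}\qquad\text{or}\qquad qb_j=q'b_{j+1},$$

according to the head that $q$ designates. It then copies the second bank to the first. After the round for the end marker it sets $v:=(ra_{n+1})b_{n+1}$. The postcondition is $u=v$.

If the automaton reaches $(r,n+1,n+1)$, then each of its steps preserves the value of $qa_ib_j$, so $u=v$ is entailed.

**Models of prefixes.** Give the $a_j$ colour $1$, the $b_j$ colour $2$, and all other initial values colour $0$. For a prefix $\pi$, let $\approx$ be the equivalence on $F$ generated by replacing, inside a set, one side of an assumed equation by the other. Replacement preserves the set of colours, so $\approx$ is a congruence.

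Single tokens are alone in their classes, so $s$ can be interpreted as intended in $F/{\approx}$. This quotient satisfies all equations assumed in $\pi$. Two computed terms with two tokens are equal in it only if they are $\sim_\pi$-related.

On the sets $\{q,a_i,b_j\}$, replacements are steps of the automaton or their reverses. The automaton is deterministic and $r$ has no transitions, so the set of configurations that reach $(r,n+1,n+1)$ is closed under both. If the input is a solution, then $u\ne v$ in $F/{\approx}$.

Thus $F/{\approx}$ is a model of $\pi$ whenever $\pi$ is feasible. Lemma 5 applies, with $K$ consisting of the terms assigned to $u$ and $v$. The program is coherent, and it is correct exactly when the instance of Post's problem has no solution. ∎

### C.2 Theorem 5: Decidability

Let $\mathcal E$ contain a short identity. If all its models have one element, a program has finitely many data models up to isomorphism, and verification is decidable. Assume otherwise. By Theorem 6, it suffices to show that $\mathcal E$ is stably infinite and definable.

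**A derived identity.** Multiplying by new variables if necessary, we obtain $xyz=w$, where $w$ is not a rearrangement of $xyz$. If $w$ omits one of these variables, say $x$, then substituting $x^2$ for $x$ gives $xyz=x^2yz$. Otherwise $w$ is longer than $xyz$, and we substitute $x$ for its other variables. In both cases $xyz=xyz\,w'$ for some nonempty word $w'$ in $x,y,z$.

Let $l=|w'|$ and $m=3l$. Identifying the variables gives $x^3=x^{3+l}$, so $x^m$ is idempotent. In particular, $\mathcal E$ is stably infinite by Section 3.2.

Say $x$ occurs in $w'$. From $xyz=xyz\,(w')^m$ and $(w')^mx^m=(w')^m$ we get $xyz=xyz\,x^m$. By commutativity the same holds for $y$ and $z$. Hence

$$xyz=(xyz)^{m+1}.$$

Let $S$ be a model, and let $I$ be the ideal of products of three elements. The map $x\mapsto x^{m+1}$ is a homomorphism $S\to I$ that fixes $I$. So any two distinct elements of $S$ are separated either by this map or in the quotient $S/I$, which collapses $I$ to a zero.

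**The ideal.** Let $a\ne b$ lie in $I$. If $a^m\neq b^m$, name them so that $a^mb^m\ne a^m$. Put $e=a^m$. Then $G=\{x\in I:x^m=e\}$ is an abelian group whose exponent divides $m$. For a character $\psi$ of $G$, define

$$\chi(x)=\begin{cases}\psi(xe)&\text{if }x^me=e,\\0&\text{otherwise.}\end{cases}$$

This is a homomorphism on $I$, because $(xy)^me=e$ holds exactly when $x^me=y^me=e$. If $a^m\ne b^m$, then $\chi(b)=0\ne\chi(a)$. Otherwise $a,b\in G$, and we choose $\psi$ to separate them.

The image of $\chi$ is a model of $\mathcal E$ consisting of $m$-th roots of unity and possibly $0$. Let $\mathcal K$ be the finite set of all such models.

**The quotient.** $S/I$ is a model of $\mathcal E'=\mathcal E\cup\{xyz=x'y'z'\}$. Write $0$ for the common value of all triple products. Every word then reduces to a variable, a product of two distinct variables, a square, or $0$. An identity between two different such forms falls into one of three cases.

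- One side is a variable $x$. If the other side omits $x$, all elements are equal. Otherwise the identity reads $x=xx'$, which gives $x=xx'x'=0$, with the same result.
- Neither side is a variable, and one is $xy$. The other side omits $x$ or $y$. Substituting $0$ for that variable shows that the identity is equivalent to $xy=0$.
- Both sides are squares or $0$. The identity is equivalent to $x^2=0$.

So $\mathcal E'$ defines either the one-element semigroups, or the commutative semigroups with $xyz=0$, possibly also with $x^2=0$ or $xy=0$.

We show that an MSO formula expresses that two nodes of a diagram are separated by a solution in a model of $\mathcal E'$. In the one-element case they never are. Otherwise, call $c$ a *product node* if the diagram has a literal $ab=c$. Call $c$ *null* if it has such a literal and one of the following holds:

- $a$ or $b$ is a product node;
- $a=b$ and $\mathcal E'\models x^2=0$;
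- $\mathcal E'\models xy=0$.

Let $\approx$ be the least equivalence that relates all null nodes, and that relates $c$ to $c'$ whenever the diagram contains $ab=c$ together with $ab=c'$ or $ba=c'$. It is MSO-definable, and every solution in a model of $\mathcal E'$ identifies $\approx$-related nodes.

Conversely, form a semigroup on the $\approx$-classes. Its zero is the class of the null nodes, or a new element if there are none. Nodes that are not product nodes are alone in their classes. For two such nodes $a,b$, put $ab=[c]$ if the diagram contains $ab=c$ or $ba=c$. Let all other products be zero.

This operation is commutative, all triple products vanish, and $x^2=0$ or $xy=0$ holds when required. So $c\mapsto[c]$ is a solution in a model of $\mathcal E'$, and it separates all inequivalent nodes.

**Conclusion.** A diagram is realizable modulo $\mathcal E$ exactly when every two nodes are separated by a solution in a member of $\mathcal K$ or in a model of $\mathcal E'$. For necessity, compose an injective solution with the homomorphisms above. For sufficiency, take a product of separating solutions. Both alternatives are expressible in MSO, so $\mathcal E$ is definable. ∎

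### C.3 Proof of Lemma 3

All these axioms are Horn, hence convex. Let $r$ be the largest arity, and let $D$ be a diagram whose induced subdiagrams with at most $2r+2$ nodes are realizable. We realize $D$ on an infinite set $U$ containing its nodes. This proves both locality and stable infiniteness.

(1) An *expression* is an element of $U$, or a symbol applied to elements of $U$. Two expressions are equivalent if the axioms entail their equality when the elements of $U$ are read as variables. A class *names* $a\in U$ if it contains $a$, or contains the left side of a literal $f(\mathbf u)=a$ of $D$.

No class names two different elements. If both were nodes, the at most $2r+2$ nodes involved would induce an unrealizable subdiagram. If one were not a node, the axioms would equate a variable with an expression that does not contain it, and all models would have one element.

Fix $*\in U$. Define $f(\mathbf a)$ to be the element named by its class, or $*$ if there is none. This satisfies $D$. It also satisfies the axioms, because the two sides of any instance are equivalent expressions.

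(2) The literals define a partial map on the nodes.

- For idempotence, $f(a)=b$ and $f(b)=c$ force $b=c$. Extend the map by the identity.
- For an involution, add the reverse of each pair. The result is still a partial map, since a conflict would involve only two literals. Extend it by the identity.
- For injectivity, the map is a partial injection. Extend it to a permutation of the nodes, and then by the identity. ∎

## D Combinations: Proof of Theorem 6

**Undecidability.** Suppose some component is not convex, with witness $\Gamma$. For each disjunct, take a model of that component and $\Gamma$ that falsifies it. By Lemma 1(1), the diagram induced on the values of the relevant subterms is realizable modulo $\mathcal A$. So $\Gamma$ also witnesses that $\mathcal A$ is not convex. By Lemma 1(2), Theorem 2 applies.

**Decidability.** Let all components be convex, counting the uninterpreted symbols as local components. By Theorem 1 and Lemma 1(1), the program is incorrect exactly when some execution of $s;\mathbf{assume}(\neg\varphi)$ has a trace all of whose parts are realizable.

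The traces form a regular language, since an automaton need only remember which variables currently share a node. It therefore suffices to build, for each component, an automaton that accepts a trace exactly when its part is realizable.

*Definable components.* The nodes of $D(\tau)$ are the classes of pairs $(i,x)$ under the relation $\nu_i(x)=\nu_j(y)$. This equivalence is generated by the initial partition and by links between consecutive positions, which can be read off the annotated letters. So the part is MSO-interpretable in the word $\tau$, and Büchi's theorem gives the automaton.

*Local components.* Let $d$ be as in Definition 2. While reading $\tau$, the automaton extends the part to a diagram $D'$. Whenever nodes are created, it guesses a sign for each relational atom of the component that lies in the current bag and involves one of them. Any tuple inside a bag already lay inside the bag in which its youngest node was created. Hence the decomposition of $D'$ is saturated.

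The nodes of the current bag carry distinct names from $\{0,\dots,|V|\}$. The state holds the map from variables to names, together with a set $S$. This is the set of isomorphism types, respecting names, of the induced subdiagrams of $D'$ with at most $d$ nodes, including the empty one. It is updated as follows.

- When a node is created, add to $S$ the types obtained by adjoining that node to the members with fewer than $d$ nodes.
- When a literal is added, all its nodes are named. Insert it into each member that contains them all.
- When no variable holds a node any longer, erase its name from all members.

The automaton accepts if, at the end, every member of $S$ is realizable. This is a lookup in a fixed finite table. If it accepts, then $D'$ is realizable by locality, and hence so is the part. Conversely, if the part is realizable, then guessing the signs from an injective solution leads to acceptance.

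**Complexity.** For a fixed local component there are $O((|V|+2)^d)$ types. So a state has polynomial size, and transitions can be checked in polynomial time. With bounded arities and a fixed list of components, these bounds are uniform.

The product of these automata with the automaton for the program's traces also has states of polynomial size. Its emptiness is decidable in PSPACE, by guessing a path and applying Savitch's theorem.

For hardness we reduce, as in [2], from reachability in Boolean programs, which is PSPACE-hard. Begin with $\mathbf{assume}(T\ne F)$, initialize all other variables to $F$, and then use only copies and comparisons. A feasible prefix assumes only trivial equations. Since $\mathcal A$ has an infinite model, such a prefix entails no equality between distinct computed terms, and so the program is coherent. Its feasible executions are exactly the runs of the Boolean program. ∎
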